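# Sharp Limits on Adaptive Experimentation under Gaussian Day-by-Arm Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Jiang, Namkoong and Wang showed that residual horizon optimization (RHO) never has larger Bayes regret than a static design, and reported gains over A/B tests on non-stationary data. We determine how large such gains can be in the Gaussian model behind that benchmark. Each of $K$ i.i.d. arms has a persistent effect and a fresh effect on each of $T$ days, and the goal is to select the arm with the best average. Let $\eta>0$ be the transient share of the prior variance of that average, and let $G=\min\{T,(\log K)/\eta\}$. Suppose the A/B test has signal-to-noise ratio at least $\max\{1/\eta,(\log K)/T\}$ per arm. Then the best adaptive design with equal batches reduces Bayes simple regret by a factor of order $\min\{K,G\}$. If the budget can be moved between days, the factor is of order $\min\{K,G^2\}$. We also find the leading constants for fixed $\eta$, many arms and large batches. As the batch size tends to infinity, exactly solved RHO is first-order optimal with equal batches, but with a movable budget it can lose a factor approaching $T$. In the same limit, deconfounded Thompson sampling is strictly worse than the A/B test for all $K,T\ge2$.

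## 1 Introduction

An adaptive experiment saves samples by postponing precise measurement until it knows which arms are in contention. When treatment effects change from day to day, measurement cannot be postponed, because Monday's effect can only be observed on Monday. The experimenter must choose which arms to measure before learning which arms will matter.

Che, Jiang, Namkoong and Wang [2] plan batched experiments in a Gaussian limit model, the batch limit dynamic program (BLDP). Their method, RHO, re-solves for the best static design after every batch. Their policy improvement theorem guarantees that RHO does at least as well as any static design under predictable non-stationarity. In their main benchmark, built on a model with day-by-arm interactions, RHO beats uniform allocation modestly and Thompson sampling does not. The guarantee leaves open how much any policy can gain, and how much of that RHO obtains. We answer both questions for that model, with i.i.d. arms and sufficiently large batches.

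**The gain from adaptivity (Section 3).** Let $\Gamma_1$ be the Bayes simple regret of uniform allocation divided by the optimal regret with equal batches. Let $\Gamma_2$ be the same ratio when the budget is pooled across days. If the per-arm signal-to-noise ratio $\nu$ is at least $\max\{1/\eta,(\log K)/T\}$, then up to universal constants
$$
\Gamma_1\asymp\min\Big\{K,\;T,\;\frac{\log K}{\eta}\Big\},\qquad
\Gamma_2\asymp\min\Big\{K,\;T^2,\;\frac{\log^2K}{\eta^2}\Big\}.
$$
In the stationary model, two batches already gain a factor of order $K$ once $\nu\ge\log K$. Any fixed transient share therefore reduces the large-batch gain from linear to at most polylogarithmic in $K$, however many batches are allowed.

**RHO and Thompson sampling (Section 4).** Now fix $K,T,\eta$ and let the batch size grow. With equal batches, exactly solved RHO attains the optimal first-order constant, so no other solver can improve on it to first order. With a pooled budget, its regret is unchanged to first order. It then exceeds the optimum by a factor that tends to $T$ as $K\to\infty$. In the same limit, deconfounded Thompson sampling loses to uniform allocation for all $K,T\ge2$. With many arms, both it and its top-two variant lose by a factor of order at least $(\log T)/\eta$.

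We discuss earlier work in Section 5 and give all proofs in the appendices.

## 2 Batched Experiments with Interactive Effects

### 2.1 Reward model and objective

There are $K\ge2$ arms and epochs $t=0,\dots,T-1$. Fix $\eta\in(0,1]$. The mean reward of arm $a$ in epoch $t$ is
$$
X_{t,a}=\theta_a+\theta_{t,a},\qquad \theta_a\sim N(0,1-\eta),\qquad\theta_{t,a}\sim N(0,\eta T),
$$
with all parameters independent. The value of the arm is $Y_a=T^{-1}\sum_tX_{t,a}\sim N(0,1)$.

Given the history $\mathcal H_t$, which includes any random seed, a policy chooses efforts $N_{t,a}\ge0$. It then observes $N_{t,a}X_{t,a}+\sqrt{N_{t,a}}\,Z_{t,a}$, where the $Z_{t,a}$ are independent standard normals. After the last epoch it selects the arm $\hat a$ with the highest posterior mean and incurs
$$
\mathsf{Reg}(\pi)=\mathbb E\big[\max_aY_a-Y_{\hat a}\big].
$$

After a change of units, this is the BLDP for the interactive-effects model of [2, Section 5.1], with a common known noise variance. The isotropic prior used there corresponds to $\eta=1/(T+1)$.

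**Definition 1.** A policy has **equal batches** if $\sum_aN_{t,a}\le n$ for every $t$. It has a **pooled budget** if $\sum_{t,a}N_{t,a}\le nT$. Let $\mathsf{Reg}_1^\star$ and $\mathsf{Reg}_2^\star$ be the infimal regrets over these two classes. The uniform design uses $N_{t,a}=n/K$, and the **gain from adaptivity** is $\Gamma_j=\mathsf{Reg}(\mathrm{Unif})/\mathsf{Reg}_j^\star$.

A pooled budget is the cumulative cost constraint of [2], with unit sampling costs and non-binding daily traffic.

Write $\nu=nT/K$ and $\ell=\log K$. Let $m$ and $m'$ be the means of the largest and second largest of $K$ standard normals. We use the standard facts that $m\asymp\sqrt\ell$, that $m\le\sqrt{2\ell}$, and that $m\sim m'\sim\sqrt{2\ell}$ as $K\to\infty$. The letters $c,C$ denote positive universal constants. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$.

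Under any policy, the posterior is the same as if the realized efforts had been fixed in advance. Thus $Y\mid\mathcal H_t\sim N(M_t,\operatorname{diag}v_t)$. The final variance $r_a=v_{T,a}$ is a deterministic function of the efforts on arm $a$, and
$$
\frac1{T^2}\sum_t\frac1{N_{t,a}+1/(\eta T)}\;\le\;r_a\;\le\;\frac1{T^2}\sum_t\frac1{N_{t,a}}.\tag{1}
$$
The left side is the posterior variance when $\theta_a$ is also revealed. The right side is the mean squared error, for fixed efforts, of the average of the daily sample means.

The contrasts $X_{t,a}-Y_a$ are independent of $Y$. Hence the uniform design has $r_a=1/(1+\nu)$, and
$$
\frac m{2(1+\nu)}\le\mathsf{Reg}(\mathrm{Unif})=m\Big(1-\sqrt{\tfrac\nu{1+\nu}}\Big)\le\frac m{2\nu}.\tag{2}
$$
For large $\nu$, the gain $\Gamma_j$ is therefore also the factor by which an A/B test must grow to match the optimal design.

### 2.2 Tie densities

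For a vector $Y\sim N(\mu,\operatorname{diag}v)$, define
$$
F(\mu,v)=\mathbb E\max_aY_a,\qquad q_a(\mu,v)=\mathbb P(a\text{ is best}),\qquad w_a(\mu,v)=\frac{\partial q_a}{\partial\mu_a}.
$$
Let $f_a$ be the density of $Y_a$, and put $\omega_{ab}(x)=f_a(x)f_b(x)\prod_{i\ne a,b}\mathbb P(Y_i\le x)$. Then
$$
w_a=\mathbb Ef_a\big(\max_{b\ne a}Y_b\big)=\sum_{b\ne a}\int\omega_{ab}(x)\,dx=\frac1{v_a}\mathbb E\big[(Y_a-\mu_a)\mathbf 1\{a\text{ is best}\}\big].\tag{3}
$$
We call $w_a$ the *tie density* of arm $a$. It is positive and continuous for $v>0$, and $w_a(0,\mathbf 1)=m/K$.

Let $S_t=\mathbb E[Y\mid X_0,\dots,X_{t-1}]$ be the forecast based on noiseless past data. Its coordinates are i.i.d. $N(0,s_t)$, where
$$
s_t=\frac t{(1-\eta)t+\eta T}\le\frac t{\eta T}.\tag{4}
$$
Every policy has $v_{t,a}\ge1-s_t>0$ for $t<T$. Put $W_{t,a}=w_a(S_t,(1-s_t)\mathbf 1)$.

Tie densities obey the tower property. To see this, apply the tower property to the event $\{Y_a+z>\max_{b\ne a}Y_b\}$ and differentiate at $z=0$. The derivatives are bounded because the conditional variances are bounded below. In particular, $W_t$ is a martingale. Also, for $t\le u<T$ and any $\mathcal H_t$-measurable $\xi\ge0$,
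$$
\mathbb E[\xi\,w_a(M_u,v_u)]=\mathbb E[\xi\,w_a(M_t,v_t)]=\mathbb E[\xi\,W_{t,a}].\tag{5}
$$
The last equality follows by conditioning on $\mathcal H_t$ together with $X_0,\dots,X_{t-1}$.

For $s\in[0,1)$ and $Z\sim N(0,I_K)$, let $W_a(s)=w_a(\sqrt sZ,(1-s)\mathbf 1)$ and define
$$
A(s)=\frac{\mathbb E\sum_a\sqrt{W_a(s)}}{\sqrt{Km}},\qquad
\kappa(s)=\frac{\mathbb E\big(\sum_a\sqrt{W_a(s)}\big)^2}{Km}.
$$
Then $A^2\le\kappa\le1$ and $A(0)=\kappa(0)=1$. One can read $\kappa(s)$ as the fraction of arms still in contention once a share $s$ of the variance is known.

## 3 The Gain from Adaptivity

**Theorem 1.** *Let $j\in\{1,2\}$ and $G=\min\{T,(\log K)/\eta\}$.*

*(a) For all $K\ge2$, $T\ge1$, $\eta\in(0,1]$ and $\nu\ge\max\{1/\eta,(\log K)/T\}$,*
$$
c\min\{K,G^j\}\le\Gamma_j\le C\min\{K,G^j\}.
$$

*(b) Fix $\eta$. Let $K\to\infty$, with $T$ varying arbitrarily and $\nu/(1+(\log K)/T)\to\infty$. Then*
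$$
\Gamma_1\sim T\big(1-K^{-1/(2\eta T)}\big),\qquad\Gamma_2\sim T^2\big(1-K^{-1/(4\eta T)}\big)^2.
$$

In part (b), the two gains are $T$ and $T^2$ for fixed $T$. When $T\gg\log K$, they saturate at $(\log K)/(2\eta)$ and $(\log K)^2/(16\eta^2)$. The condition $\nu\ge1/\eta$ says that the sampling variance of the A/B test is no larger than the transient variance.

We first derive the result informally. A small posterior variance $r_a$ costs about $r_aw_a/2$ in regret, so (1) and (5) suggest
$$
\mathsf{Reg}(\pi)\approx\frac1{2T^2}\sum_{t,a}\mathbb E\frac{W_{t,a}}{N_{t,a}}.
$$
Each epoch contributes its own term, which later sampling cannot reduce. With equal batches, the best allocation is $N_{t,a}\propto\sqrt{W_{t,a}}$, and it multiplies the cost of epoch $t$ by $\kappa(s_t)$. A constant fraction of the arms stays in contention until $s_t\approx1/\log K$, which takes a fraction of order $1/G$ of the epochs. The next three statements make this argument rigorous at finite batch sizes.

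### 3.1 A lower bound for all policies

**Proposition 1.** *Let $1\le L\le T$ and $\alpha\ge1/(\eta T)$, and suppose $\delta:=L/(T^2\alpha)\le(1-s_{L-1})/2$. Every policy satisfies*
$$
\mathsf{Reg}(\pi)\ge\frac1{2T^2}\sum_{t<L}\sum_a\mathbb E\frac{W_{t,a}}{N_{t,a}+\alpha}-\frac{C\,m\,\ell\,\delta^2}{(1-s_{L-1})^{3/2}}.
$$

The weights $W_{t,a}$ do not depend on the policy, and the efforts are allowed to vanish.

### 3.2 A matching design

Fix $\varepsilon\in(0,1)$, an epoch $u\le T-1$, and weights $b_t>0$ that sum to $T$. In every epoch, give each arm a *pilot* effort $\varepsilon n/K$. The forecast $\tilde S_t$ of $Y$ from the pilot data before epoch $t$ has i.i.d. coordinates of variance
$$
\tilde s_t=\frac t{(1-\eta)t+\tilde\eta T},\qquad\tilde\eta=\eta+\frac1{\varepsilon\nu}.\tag{6}
$$
Let $\tilde W_{t,a}=w_a(\tilde S_t,(1-\tilde s_t)\mathbf 1)$. In epoch $t$, divide a further effort $(1-\varepsilon)nb_t$ among the arms in proportion to $\tilde W_{t\wedge u,a}^{1/2}$. Take $b_t=1$ for equal batches, and $b_t\propto\kappa(\tilde s_{t\wedge u})^{1/2}$ for a pooled budget.

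**Proposition 2.** *With $\rho=\min\{1,1/(\varepsilon\nu(1-\tilde s_u))\}$, these designs give*
$$
\mathsf{Reg}_j^\star\le\frac1{1+\sqrt{1-\rho}}\cdot\frac m{(1-\varepsilon)\nu}\Big(\frac1T\sum_t\kappa(\tilde s_{t\wedge u})^{1/j}\Big)^j.
$$

### 3.3 The number of contenders

**Lemma 1.** *(a) For fixed $R$, as $K\to\infty$, we have $A(s)\ge(1-o(1))K^{-s/4}$ uniformly in $s\le R/\ell$.*

*(b) For $K\ge3$ and $s\in[0,1)$, we have $\kappa(s)\le e^{-m'^2s/4}+2K^{-7/8}$.*

*(c) For $K\ge2$ and $s\in(0,1)$, we have $\kappa(s)\le5K^{-1+16(1-s)/s}$.*

**Remark (the stationary case).** Take $\eta=0$, $T=2$ and $\nu\ge\ell$. Sample uniformly in the first batch, which reveals a share $s$ of the variance with $(1-s)/s=2/\nu$. Allocate the second batch in proportion to the square roots of the posterior tie densities. Here $r_a\le1/N_{1,a}$, so Lemma 2(a) in the appendix and Lemma 1(c) bound the regret by $Km\kappa(s)/n\le Cm/(K\nu)$. The gain is thus at least $cK$. For any $\eta>0$, Theorem 2 below shows that the large-batch gain with two equal batches is at most $2$.

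## 4 RHO and Thompson Sampling

At each epoch, RHO finds the feasible static continuation that minimizes the conditional expected regret, and implements its first batch. We assume this planning problem is solved exactly, with ties broken measurably. Let $\bar\kappa=T^{-1}\sum_t\kappa(s_t)$, and note that $\bar\kappa\ge1/T$.

**Theorem 2.** *Fix $K,T,\eta$ and let $n\to\infty$.*

*(a) With equal batches, $\mathsf{Reg}(\mathrm{RHO})\sim\mathsf{Reg}_1^\star\sim m\bar\kappa/(2\nu)$.*

*(b) With a pooled budget, RHO satisfies $n^{-1}\sum_aN_{t,a}\to1$ in probability for every $t$, and again $\mathsf{Reg}(\mathrm{RHO})\sim m\bar\kappa/(2\nu)$.*

*(c) With a pooled budget,*
$$
\limsup_{n\to\infty}\frac{\mathsf{Reg}(\mathrm{RHO})}{\mathsf{Reg}_2^\star}\le T
\qquad\text{and}\qquad
\lim_{K\to\infty}\liminf_{n\to\infty}\frac{\mathsf{Reg}(\mathrm{RHO})}{\mathsf{Reg}_2^\star}=T.
$$

A static plan treats all remaining days alike, so RHO spreads the budget evenly. It does not anticipate that later days will have fewer contenders and need fewer samples. When $K\ge G^2$, its large-batch gain is of order $G$, while the design of Section 3.2 gains order $G^2$ using batch sizes fixed in advance.

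Deconfounded Thompson sampling [10] uses $N_{t,a}=nq_a(M_t,v_t)$. Its top-two variant [11] with parameter $\beta\in[0,1]$ uses $N_{t,a}=np_a(q(M_t,v_t))$, where
$$
p_a(q)=q_a\Big(\beta+(1-\beta)\sum_{b\ne a}\frac{q_b}{1-q_b}\Big).
$$
Call this policy $\mathrm{TS}_\beta$, so that $\mathrm{TS}_1$ is deconfounded Thompson sampling.

**Theorem 3.** *Fix $T\ge2$ and $\eta\in(0,1]$, and let $D_\beta(K)=\liminf_{n\to\infty}\mathsf{Reg}(\mathrm{TS}_\beta)/\mathsf{Reg}(\mathrm{Unif})$.*

*(a) $D_1(K)>1$ for every $K\ge2$.*

*(b) For every $\beta\in[0,1]$,*
$$
\liminf_{K\to\infty}D_\beta(K)\ge1+\frac1\eta\sum_{i=2}^T\frac1i.
$$

These losses occur with the correct model and the correct prior. An arm that starts badly and later recovers was barely measured in between, and those days cannot be measured again.

## 5 Discussion

The closest results are the policy improvement theorem of [2] and its stationary predecessor by Che and Namkoong [3]. They compare RHO with static designs and do not bound the optimal policy. Our proof of Theorem 2 reuses their improvement inequality. The square-root allocation is also due to [3], where it appears as *density Thompson sampling*, the large-budget limit of a single stationary planning problem. Komiyama et al. [7] showed that near-ties govern the Bayes simple regret of stationary Bernoulli bandits. Imbens, Qin and Wager [6] showed that batched elimination dominates uniform sampling, in a large-deviation sense, for $K\ge3$ stationary Gaussian arms.

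For adversarial rewards, Abbasi-Yadkori et al. [1] showed that uniform sampling is worst-case optimal up to constants in the error exponent. Maynard-Zhang et al. [9] study the linear case. The idea that early, thinly sampled periods limit adaptivity appears in those lower bounds. Theorem 1 concerns a fixed prior, under which adaptivity does help, and determines the size of the benefit.

Our model is a special case of that of Qin and Russo [10], who prove regret upper bounds for deconfounded Thompson sampling. Its weak batched performance was observed empirically in [2, 12]. Liu, Van Roy and Xu [8] exhibit a different failure of Thompson sampling, for non-stationary cumulative regret. Lemma 2(b) below is similar in spirit to the Gaussian derivative bounds used in high-dimensional central limit theorems [4].

Our results concern the Gaussian limit experiment with i.i.d. arms. The data in the benchmark of [2] are noisy and are not drawn from this prior, so the theorems do not predict the numbers reported there. We do not determine the gain below the threshold on $\nu$ in Theorem 1(a), and Theorems 2 and 3 give no rate in $n$.

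## Appendix A. Derivations for the Gain from Adaptivity

### A.1 Proof of Theorem 1

We use Propositions 1 and 2, proved in Section A.2, and Lemma 1, proved in Section A.3.

**A bound of order $K$.** Reveal all contrasts $X_{t,a}-Y_a$. An observation with effort $N$ is then equivalent to $NY_a+\sqrt NZ$, and no arm receives total effort above $K\nu$. Any policy can therefore be simulated from successive increments of the processes $zY_a+B_a(z)$, $0\le z\le K\nu$, where the $B_a$ are independent Brownian motions. Observing these processes in full leaves posterior variance $1/(1+K\nu)$. As in (2), this gives $\mathsf{Reg}_j^\star\ge m/(2(1+K\nu))$. Hence
$$
1\le\Gamma_j\le K+1\qquad\text{for }\nu\ge1.\tag{7}
$$
Since $G\ge\log2$, this proves (a) for bounded $K$. From now on, assume that $K$ exceeds a large universal constant.

**Lower bounds on regret.** Suppose $s_{L-1}\le1/2$ and $\nu'\ge\max\{1/\eta,4\}$. Apply Proposition 1 with $\alpha=\nu'/T$ if $j=1$, and with $\alpha=\nu'/L$ if $j=2$. In both cases $\delta=(L/T)^j/\nu'\le1/4$.

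If $j=1$, then $\sum_a(N_{t,a}+\alpha)\le K(\nu+\nu')/T$ for each $t$. If $j=2$, then $\sum_{t<L}\sum_a(N_{t,a}+\alpha)\le K(\nu+\nu')$. Cauchy–Schwarz over the corresponding index set, followed by Jensen's inequality, gives
$$
\mathsf{Reg}_j^\star\ge\frac{m\,\Lambda_j}{2(\nu+\nu')}-\frac{Cm\ell\,(L/T)^{2j}}{\nu'^2},
\qquad\Lambda_j:=\Big(\frac1T\sum_{t<L}A(s_t)^{2/j}\Big)^j.\tag{8}
$$

Put $\gamma=\ell/(\eta T)$, fix $R\ge1$, and take $L=1+\lfloor R/\gamma\rfloor$. If $\ell\ge2R$, then $L\le T$, and (4) gives
$$
s_t\ell\le\gamma t\le R\quad(t<L),\qquad\frac LT\ge\frac1G,\qquad\frac{\ell L}T\le\frac\ell T+R.\tag{9}
$$

For (a), take $R=1$ and $\nu'=C_1\nu$ with $C_1\ge4$. Lemma 1(a) gives $A(s_t)\ge1/2$ for $t<L$, and (9) gives $\ell L/T\le2\nu$. So (8) yields
$$
\mathsf{Reg}_j^\star\ge\frac m\nu\Big(\frac LT\Big)^j\Big(\frac1{8(1+C_1)}-\frac{2C}{C_1^2}\Big)\ge\frac{cm}{\nu G^j}
$$
for a large universal $C_1$. Together with (2) and (7), this proves the upper bound on $\Gamma_j$.

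For (b), put $g_j=T(1-e^{-\gamma/(2j)})$. By (2), we must show that $\mathsf{Reg}_j^\star\sim m/(2\nu g_j^j)$. Lemma 1(a) and (9) give $A(s_t)^{2/j}\ge(1-o(1))e^{-\gamma t/(2j)}$ for $t<L$. Since $\gamma L\ge R$, it follows that
$$
\Lambda_j\ge(1-o(1))(1-e^{-R/4})^jg_j^{-j}
\qquad\text{and}\qquad
\Lambda_j\ge(1-o(1))e^{-R/2}(L/T)^j.
$$
Take $\nu'=\varepsilon\nu$. By the second bound and (9), the ratio of the negative term in (8) to the positive term is $O_{R,\varepsilon}((1+\ell/T)/\nu)=o(1)$. Now use the first bound, and let $\varepsilon\to0$ and $R\to\infty$. This gives $\mathsf{Reg}_j^\star\ge(1-o(1))m/(2\nu g_j^j)$.

**Upper bounds on regret.** For large $K$ we have $m'^2\ge\ell$, so Lemma 1(b) gives
$$
\kappa(s)^{1/j}\le3K^{-s/8}.\tag{10}
$$

For (a), apply Proposition 2 with $\varepsilon=1/2$ and $u=T-1$. Put $y=3\eta T$. Since $\nu\ge1/\eta$, we have $\tilde\eta\le3\eta$, and so $(1-\tilde s_t)/\tilde s_t\le y/t$ for $t\ge1$. We split $\sum_t\kappa(\tilde s_t)^{1/j}$ into three ranges.

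- For $t\le y$, we have $\tilde s_t\ge t/(2y)$. By (10), these terms sum to at most $3(1+16y/\ell)$.
- For $y<t\le y\ell$, we have $\tilde s_t\ge1/2$. These terms sum to at most $3y\ell K^{-1/16}\le Cy/\ell$.
- For $t>y\ell$, Lemma 1(c) bounds each term by $CK^{-1/j}$.

Therefore $\mathsf{Reg}_j^\star\le C(m/\nu)\,(1/T+\eta/\ell+K^{-1/j})^j$. With (2), this completes (a).

For (b), fix $\varepsilon\le1/3$ and take $u=\lfloor T/2\rfloor$. Then $1-\tilde s_u\ge\eta/(1+\eta)$. Since $\nu\to\infty$, we have $\rho\to0$ and $\tilde\eta\to\eta$. Put $\chi=\eta/(\eta+2\varepsilon)$.

For $t\le\varepsilon T$, (6) gives $\tilde s_t\ge t/((\tilde\eta+\varepsilon)T)$. Since $m'^2\sim2\ell$, Lemma 1(b) eventually gives
$$
\kappa(\tilde s_t)^{1/j}\le e^{-\chi\gamma t/(2j)}+2K^{-7/16}.
$$
For $t>\varepsilon T$, we have $T\ge2$ and $t\wedge u\ge\varepsilon T$. Eventually $\tilde s_{t\wedge u}\ge\varepsilon/2$, and we apply (10). Summing, and using $1-e^{-\chi z}\ge\chi(1-e^{-z})$, we obtain
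$$
\frac1T\sum_t\kappa(\tilde s_{t\wedge u})^{1/j}\le\frac1{\chi g_j}+O(K^{-\varepsilon/16}).
$$
The last term is $o(1/g_j)$ because $g_j\le\ell/\eta$. Apply Proposition 2 and let $\varepsilon\to0$. ∎

### A.2 Proofs of Propositions 1 and 2

Both proofs rest on the following perturbation bound.

**Lemma 2.** *Let $v>0$, $0\le d\le v$ and $\Delta=F(\mu,v)-F(\mu,v-d)$. Write $w_a=w_a(\mu,v)$.*

*(a) If $d_a\le\rho v_a$ for all $a$, where $\rho\le1$, then $\Delta\le(1+\sqrt{1-\rho})^{-1}\sum_ad_aw_a$.*

*(b) If $d_a\le\delta$ and $v_a-d_a\ge v_{\min}>0$ for all $a$, then $\Delta\ge\frac12\sum_ad_aw_a-C\delta^2(\ell/v_{\min})^{3/2}$.*

*Proof.* Let $e_a=\sqrt{v_a}-\sqrt{v_a-d_a}$. For $\lambda\in[0,1]$, put $\sigma_a=\sqrt{v_a}-\lambda e_a$, $Y_a=\mu_a+\sigma_aZ_a$ and $\psi(\lambda)=\mathbb E\max_aY_a$. Then $\psi$ is convex and $\Delta=\psi(0)-\psi(1)$. By (3),
$$
-\psi'(0)=\sum_ae_a\sqrt{v_a}\,w_a=\sum_a\frac{d_aw_a}{1+\sqrt{1-d_a/v_a}}.
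$$
Convexity gives (a). The same formula gives $-\psi'(0)\ge\frac12\sum_ad_aw_a$, so for (b) it suffices to bound $\psi''$.

Let $\zeta_a=(\max_{b\ne a}Y_b-\mu_a)/\sigma_a$, which is independent of $Z_a$. Then
$$
\psi'(\lambda)=-\sum_ae_a\mathbb E[Z_a\mathbf 1\{Z_a>\zeta_a\}]=-\sum_ae_a\mathbb E\varphi(\zeta_a).
$$
When $b$ attains the maximum in $\zeta_a$, we have $d\zeta_a/d\lambda=(e_a\zeta_a-e_bZ_b)/\sigma_a$. Write $z_a=(x-\mu_a)/\sigma_a$, and evaluate $\omega_{ab}$ at the variances $\sigma_a^2$. Differentiating again and using $\omega_{ab}=\omega_{ba}$ gives
$$
\begin{aligned}
\psi''(\lambda)&=\sum_a\sum_{b\ne a}\int e_az_a(e_az_a-e_bz_b)\,\omega_{ab}\,dx
=\sum_{a<b}\int(e_az_a-e_bz_b)^2\omega_{ab}\,dx\\
&\le2\sum_ae_a^2\sum_{b\ne a}\int z_a^2\,\omega_{ab}\,dx
=2\sum_a\frac{e_a^2}{\sigma_a}\,\mathbb E[\zeta_a^2\varphi(\zeta_a)].
\end{aligned}
$$
Since $\int_\zeta^\infty z^3\varphi(z)\,dz=(\zeta^2+2)\varphi(\zeta)$,
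$$
\sum_a\mathbb E[\zeta_a^2\varphi(\zeta_a)]\le\sum_a\mathbb E[Z_a^3\mathbf 1\{a\text{ is best}\}]\le\mathbb E\max_a|Z_a|^3\le C\ell^{3/2}.
$$
Finally, $e_a^2/\sigma_a\le\delta^2/(4v_{\min}^{3/2})$. Taylor's theorem gives (b). ∎

**Proof of Proposition 1.** Let $\mathcal G$ be generated by $\mathcal H_L$ and $X_L,\dots,X_{T-1}$, and put $\hat Y=\mathbb E[Y\mid\mathcal G]$. The selected arm is a function of $\mathcal G$ and of noise independent of $(Y,\mathcal G)$. Hence
$$
\mathsf{Reg}(\pi)\ge\mathbb E\max_aY_a-\mathbb E\max_a\hat Y_a.
$$

Condition on $\mathcal H_{L-1}$, which determines the efforts in epochs $0,\dots,L-1$. The coordinates of $\hat Y$ are then independent Gaussians, with means $M_{L-1,a}$ and variances $v_{L-1,a}-\operatorname{Var}(Y_a\mid\mathcal G)$. Revealing $\theta_a$ as in (1) shows that
$$
\operatorname{Var}(Y_a\mid\mathcal G)\ge d_a:=\frac1{T^2}\sum_{t<L}\frac1{N_{t,a}+\alpha}.
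$$
By Jensen's inequality, $F$ is nondecreasing in each variance. Therefore
$$
\mathsf{Reg}(\pi)\ge\mathbb E\big[F(M_{L-1},v_{L-1})-F(M_{L-1},v_{L-1}-d)\big].
$$
We have $d_a\le\delta$ and $v_{L-1,a}-d_a\ge(1-s_{L-1})/2$. Apply Lemma 2(b), then (5) with $\xi=1/(N_{t,a}+\alpha)$, and use $\ell^{3/2}\le Cm\ell$. ∎

**Proof of Proposition 2.** An observation is a sum of two parts, pilot and non-pilot, which are independent given $X$. Their conditional law given the sum does not depend on $X$, so the policy can separate them using its random seed. The design is therefore admissible, and it satisfies the relevant budget constraint.

Conditional on the pilot data before epoch $u$, all efforts are deterministic and $Y\sim N(\tilde S_u,(1-\tilde s_u)I)$. So the regret equals
$$
\mathbb E\big[F(\tilde S_u,(1-\tilde s_u)\mathbf 1)-F(\tilde S_u,(1-\tilde s_u)\mathbf 1-r)\big].
$$
By (1), $r_a\le1/(\varepsilon\nu)$. Also $r_a\le1-\tilde s_u$, so Lemma 2(a) applies with the stated $\rho$. By (1) and the tower property of tie densities,
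$$
\mathbb E\sum_ar_a\tilde W_{u,a}\le\frac1{T^2}\sum_{t,a}\mathbb E\frac{\tilde W_{t\wedge u,a}}{N_{t,a}}\le\frac{Km}{T^2(1-\varepsilon)n}\sum_t\frac{\kappa(\tilde s_{t\wedge u})}{b_t}.
$$
Substitute $n=K\nu/T$ and the two choices of $b_t$. ∎

### A.3 Proof of Lemma 1

Write $S=\sqrt sZ$ and $Y=S+\sqrt{1-s}\,Z'$, where $Z'$ is an independent standard normal vector.

**Part (a).** By passing to subsequences, we may assume $s\ell\to\sigma\in[0,R]$. We must show that $\liminf A(s)\ge e^{-\sigma/4}$. Since $A(0)=1$, we may assume $s>0$. Define $x_K$ by $K\bar\Phi(x_K)=1$, so that $K\varphi(x_K)\sim x_K\sim m$. Let $U=\max_{b\ge2}Y_b$.

Fix $z$, and put $x=x_K+z/x_K$ and $P_b=\mathbb P(Y_b>x\mid S_b)$. The $P_b$ are i.i.d., and $K\,\mathbb EP_b\to e^{-z}$. For fixed $\epsilon\in(0,1)$ and large $K$, the event $P_b>\epsilon$ forces $S_b\ge x_K/2$. This has probability at most $e^{-x_K^2/(8s)}=o(1/K)$. Hence $K\,\mathbb EP_b^2\to0$.

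It follows that $\sum_{b\ge2}P_b\to e^{-z}$ and $\sum_{b\ge2}P_b^2\to0$ in probability. Therefore
$$
\mathbb P\big(x_K(U-x_K)\le z\mid S\big)=\prod_{b\ge2}(1-P_b)\to\exp(-e^{-z})\quad\text{in probability}.\tag{11}
$$

Let $f$ be the $N(0,1-s)$ density. By (3), $W_1(s)=\mathbb E[f(U-S_1)\mid S]$. Expanding the square in the exponent gives, uniformly for $z$ in compact sets,
$$
\frac Km\,f\Big(x_K+\frac z{x_K}-S_1\Big)=(1+o_P(1))\,e^{-z}\,e^{\sqrt{2\sigma}Z_1-\sigma}.
$$
The function $e^{-z}$ has mean one under the limit law in (11). Approximate it from below by continuous functions of compact support. For every $\epsilon>0$, this shows that with probability tending to one,
$$
KW_1(s)/m\ge(1-\epsilon)e^{\sqrt{2\sigma}Z_1-\sigma}.
$$
By symmetry, $A(s)=\mathbb E\sqrt{KW_1(s)/m}$. Hence $\liminf A(s)\ge\mathbb Ee^{(\sqrt{2\sigma}Z_1-\sigma)/2}=e^{-\sigma/4}$.

**A common bound for (b) and (c).** The cases $s=0$ and $K=2$ follow from $\kappa\le1$, so assume $s>0$ and $K\ge3$. For $b\ge0$, Cauchy–Schwarz gives
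$$
\Big(\sum_a\sqrt{W_a(s)}\Big)^2\le\sum_aW_a(s)\sum_ie^{b(S_i-S_a)/s}.
$$
By (3), multiplying by $W_a(s)$ and taking expectations amounts to integrating the joint density of $(S,Y)$ over the set where arm $a$ ties for best.

Let $\mathbb E^{\rm tie}$ refer to the following law. We have $Y_1=Y_2=x$, where $x$ has density proportional to $\varphi^2\Phi^{K-2}$. Given $x$, the other coordinates are independent standard normals conditioned to lie below $x$. Using symmetry and $S\mid Y\sim N(sY,s(1-s)I)$, we obtain
$$
K\kappa(s)\le e^{b^2(1-s)/s}\Big(2+(K-2)\,\mathbb E^{\rm tie}e^{-b(x-Y_3)}\Big).\tag{12}
$$

The largest and second largest of $K$ standard normals have densities proportional to $\varphi\Phi^{K-1}$ and $\varphi\bar\Phi\Phi^{K-2}$. The ratio $\varphi/\Phi$ is decreasing and $\varphi/\bar\Phi$ is increasing. Hence $x$ lies stochastically between these two order statistics.

**Part (b).** The second largest coordinate is a 1-Lipschitz function, so Gaussian concentration gives $\mathbb E^{\rm tie}e^{-bx}\le e^{-bm'+b^2/2}$. Also $\mathbb E^{\rm tie}[e^{bY_3}\mid x]\le e^{b^2/2}$. Take $b=m's/2$, which is nonnegative for $K\ge3$. Then (12) gives
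$$
\kappa(s)\le e^{-m'^2s/4}+\frac2Ke^{m'^2s(1-s)/4}.
$$
The last exponent is at most $\ell/8$.

**Part (c).** Take $b=4\sqrt\ell$. The event $x>b/2$ has probability at most $Ke^{-b^2/8}=1/K$. For $x\le b/2$,
$$
\mathbb E^{\rm tie}[e^{-b(x-Y_3)}\mid x]=\frac1{\Phi(x)}\int_0^\infty e^{-bz}\varphi(x-z)\,dz\le\frac2b\cdot\frac{\varphi(x)}{\Phi(x)}.
$$
Integration by parts gives $(K-2)\int\varphi^3\Phi^{K-3}=2\int x\varphi^2\Phi^{K-2}$. Therefore
$$
(K-2)\,\mathbb E^{\rm tie}\frac{\varphi(x)}{\Phi(x)}=2\,\mathbb E^{\rm tie}x\le2m.
$$
The bracket in (12) is thus at most $2+1+4m/b\le5$. ∎

## Appendix B. Derivations for RHO and Thompson Sampling

Unless stated otherwise, $K,T,\eta$ are fixed and $n\to\infty$. We use the same parameters and noise variables for every $n$. Both proofs need the following implication, where all convergence is in probability:
$$
N_{u,a}\to\infty\ \text{ for all }u<t\text{ and all }a
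\quad\Longrightarrow\quad
(M_t,v_t)\to(S_t,(1-s_t)\mathbf 1).\tag{13}
$$
Indeed, $v_{t,a}\le1$ is a deterministic function of the past efforts, and it tends to $1-s_t$ as they grow. Moreover, $M_t=\mathbb E[S_t\mid\mathcal H_t]$, so $\mathbb E(S_{t,a}-M_{t,a})^2=\mathbb Ev_{t,a}-(1-s_t)\to0$.

### B.1 Proof of Theorem 2

**Lower bound.** Apply Proposition 1 with $L=T$ and $\alpha=\varepsilon n$. For each $\varepsilon>0$, uniformly over policies,
$$
2T^2n\,\mathsf{Reg}(\pi)\ge\sum_{t,a}\mathbb E\frac{W_{t,a}}{N_{t,a}/n+\varepsilon}-o(1).\tag{14}
$$
With equal batches, Cauchy–Schwarz bounds the sum below by $KmT\bar\kappa/(1+K\varepsilon)$. Since $Tn=K\nu$, we obtain $\liminf\nu\,\mathsf{Reg}_1^\star\ge m\bar\kappa/2$.

**The limit of the planning problem.** We treat both budget constraints together. A *schedule* $x=(x_{u,a})$ lists the efforts of all epochs, divided by $n$. At epoch $t$, a static schedule that agrees with the past has conditional regret
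$$
R_t(x)=F(M_t,v_t)-F(M_t,v_t-r(nx)).
$$
Define $J_t(x)=\sum_aW_{t,a}\sum_u1/x_{u,a}\in(0,\infty]$.

Suppose that $(M_t,v_t)\to(S_t,(1-s_t)\mathbf 1)$ and $x_n\to x$ at a given sample point. We claim that
$$
2T^2n\,R_t(x_n)\to J_t(x).\tag{15}
$$
If all entries of $x$ are positive, then (1) gives $T^2nr_a\to\sum_u1/x_{u,a}$, and the two parts of Lemma 2 give (15). If some $x_{u,a}=0$, then (1) gives $nr_a\to\infty$. By monotonicity of $F$, we can bound $R_t$ below by replacing $r$ with the vector that equals $D/n$ in coordinate $a$ and zero elsewhere. Lemma 2(b) then gives $\liminf nR_t(x_n)\ge DW_{t,a}/2$ for every $D$. This proves (15).

**The limit of the allocations.** Let $x^t$ be the schedule chosen by RHO at epoch $t$. Define
$$
\bar x^t_{u,a}=\frac{\sqrt{W_{u\wedge t,a}}}{\sum_b\sqrt{W_{u\wedge t,b}}}.
$$
We show by induction that $x^t\to\bar x^t$ in probability. Suppose this holds for the epochs before $t$. The past efforts then diverge, so (13) applies. In the pooled case, the remaining budget divided by $n$ tends to $T-t$.

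Consider the schedules that have the limiting past and use total future effort at most $T-t$. By Cauchy–Schwarz, $\bar x^t$ is the unique minimizer of $J_t$ among them. It uses one unit per epoch, so it is also the unique minimizer with equal batches.

Along any subsequence, pass to a further subsequence on which the past allocations and the posterior converge almost surely. At almost every sample point, $\bar x^t$ is a limit of feasible schedules: keep the actual past, and rescale the future of $\bar x^t$ if necessary. By (15) and the optimality of $x^t$, every limit point $x$ of $x^t$ satisfies $J_t(x)\le J_t(\bar x^t)$. Hence $x=\bar x^t$. Since schedules are bounded, the induction is complete.

This proves the claim about batch sizes in (b). With (14) and $\varepsilon\to0$, it also gives $\liminf\nu\,\mathsf{Reg}(\mathrm{RHO})\ge m\bar\kappa/2$ under both constraints.

**Upper bound.** The previous plan remains feasible at epoch $t\ge1$. Hence, as in [2, 3],
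$$
I_t:=R_t(x^{t-1})-R_t(x^t)\ge0.
$$
Also $\mathbb ER_t(x^{t-1})=\mathbb ER_{t-1}(x^{t-1})$. Therefore
$$
\mathsf{Reg}(\mathrm{RHO})=\mathbb ER_{T-1}(x^{T-1})=R_0(x^0)-\sum_{t=1}^{T-1}\mathbb EI_t.
$$
Fatou's lemma applied to $nI_t$, together with (15), gives
$$
\limsup2T^2n\,\mathsf{Reg}(\mathrm{RHO})\le J_0(\bar x^0)-\sum_{t=1}^{T-1}\mathbb E\big[J_t(\bar x^{t-1})-J_t(\bar x^t)\big].
$$
Since $W_t$ is a martingale, $\mathbb EJ_t(\bar x^{t-1})=\mathbb EJ_{t-1}(\bar x^{t-1})$. By induction, all these expectations are at most $J_0(\bar x^0)<\infty$. The right side therefore telescopes to
$$
\mathbb EJ_{T-1}(\bar x^{T-1})=\sum_u\mathbb E\Big(\sum_a\sqrt{W_{u,a}}\Big)^2=KmT\bar\kappa.
$$
This proves (a) and (b).

**Part (c).** A pooled policy is feasible with equal batches of size $nT$. By (a), $\mathsf{Reg}_2^\star\ge(1-o(1))m\bar\kappa/(2T\nu)$. With (b), this gives the first claim.

For the second claim, choose for each $K$ a batch size $n_K$ such that:

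- $\nu\ge K$;
- the regret ratio is within $1/K$ of its limit inferior;
- $\mathsf{Reg}(\mathrm{RHO})\ge(1-1/K)\,m/(2T\nu)$.

The last condition holds for large $n$ by (b) and $\bar\kappa\ge1/T$. Along this sequence, Theorem 1(b) gives $\mathsf{Reg}_2^\star\sim m/(2T^2\nu)$. The ratio is therefore at least $T-o(1)$. ∎

### B.2 Proof of Theorem 3

Let $Q_t=q(S_t,(1-s_t)\mathbf 1)$. The allocation $p(q(\mu,v))$ is positive and continuous. By (13) and induction on $t$, we have $N_{t,a}/n\to p_a(Q_t)$ in probability. Apply (14), let $\varepsilon\to0$, and use (2) and symmetry to obtain
$$
D_\beta(K)\ge\frac1T\sum_t\frac1m\,\mathbb E\frac{W_{t,1}}{p_1(Q_t)}.\tag{16}
$$
The summand for $t=0$ equals one. Fix $t\ge1$ and drop it from the notation. Put $\sigma^2=1-s\in(0,1)$ and $H=W_1/Q_1$.

**Part (a).** It suffices to show that $\mathbb EH>m$, and we may assume $\mathbb EH<\infty$. Let $c_b=(S_1-S_b)/\sigma$ for $b\ge2$. Then
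$$
Q_1=\int\varphi(z)\prod_{b\ge2}\Phi(z+c_b)\,dz.
$$
By (3), $\sigma H$ is the mean of $z$ under the density proportional to this integrand. Its derivative in $c_b$ is the covariance of $z$ and $(\varphi/\Phi)(z+c_b)$ under that density. This covariance is negative because $\varphi/\Phi$ is strictly decreasing.

Thus $Q_1$ is strictly increasing, and $H$ is strictly decreasing, in each of the independent variables $S_1,-S_2,\dots,-S_K$. Harris's inequality [5] states that a coordinatewise increasing function and a coordinatewise decreasing function of independent variables have nonpositive covariance. Applied conditionally on $S_1$, it gives
$$
\frac mK=\mathbb E[HQ_1]\le\mathbb E\big[\mathbb E[H\mid S_1]\,\mathbb E[Q_1\mid S_1]\big]<\mathbb EH\cdot\mathbb EQ_1=\frac{\mathbb EH}K.
$$
The strict inequality holds because the two conditional expectations are strictly monotone, in opposite directions, in the nondegenerate variable $S_1$.

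**Part (b).** Let $K\to\infty$. Fix $\epsilon\in(0,1)$ with $2(1-\epsilon)^2>1+s$, and put $y=(1-\epsilon)\sqrt{2\ell}$ and $U=\max_{b\ge2}Y_b$. Then $\mathbb P(U<y)=\Phi(y)^{K-1}$ decays faster than any power of $K$.

First we show that $\max_aQ_a\to0$ in probability. Let $Y'$ be a conditionally independent copy of $Y$ given $S$. The probability that $Y$ and $Y'$ have the same best arm is
$$
\mathbb E\sum_aQ_a^2\le2\,\mathbb P(U<y)+K\,\mathbb P(Y_1+Y_1'\ge2y)\le o(1)+Ke^{-y^2/(1+s)}\to0.
$$
Since $p_1(Q)\le Q_1/(1-\max_aQ_a)$, it follows that $W_1/p_1(Q)\ge(1-o_P(1))H$.

Next we bound $H$. By (3) and the inequality $\varphi(z)\ge z\bar\Phi(z)$,
$$
W_1=\frac1\sigma\mathbb E\Big[\varphi\Big(\frac{U-S_1}\sigma\Big)\Bigm|S\Big]\ge\frac{(y-S_1)_+}{\sigma^2}\big(Q_1-\mathbb P(U<y\mid S)\big).
$$
Also
$$
Q_1\ge\mathbb P(U\le2\sqrt\ell\mid S)\,\bar\Phi\Big(\frac{2\sqrt\ell-S_1}\sigma\Big),
$$
and the right side exceeds a fixed negative power of $K$ with probability tending to one. By Markov's inequality, $\mathbb P(U<y\mid S)/Q_1\to0$ in probability. Therefore $H/m\ge(1-\epsilon-o_P(1))/(1-s)$.

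By Fatou's lemma and $\epsilon\to0$, the summand for epoch $t$ in (16) has limit inferior at least
$$
\frac1{1-s_t}=1+\frac t{\eta(T-t)}.
$$
The average of these values over $t=0,\dots,T-1$ is $1+\eta^{-1}\sum_{i=2}^T1/i$. ∎
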